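# Crowding, Time Warping and the Quantile-Synchronized Hazard

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Quantile synchronization produces an overall hazard rate from cohorts that age on different random time scales. For caged cohorts, a plateau in this hazard may reflect slower aging, or it may reflect the thinning of the cages. We ask when the death records can separate the two. We consider $n$ cages of equal initial size $m$, observed over a fixed age window, with a crowding effect that is linear in the fraction alive. Each cage has its own random hazard, bounded above and away from zero, with $r\ge2$ derivatives bounded in $L^2$. For large $m$ and $n\le m^{4r-1}$, the minimax rate for the crowding coefficient is $\min\{1,(m^3/n^{2r-1})^{1/(4r+1)}\}$, so larger cages make the problem harder. As $m\to\infty$, the synchronized hazard with crowding removed can be estimated uniformly consistently if and only if $n^{2r-1}/m^3\to\infty$. For $r=2$, the number of cages must therefore be of larger order than the number of animals per cage, which reverses the regime in which quantile synchronization was first justified. The lower bound rests on an exact identity: a cage effect built from a Cox–Ingersoll–Ross diffusion makes the deaths in a crowded cage independent and exponentially distributed.

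Key words: Age-at-death; density dependence; hazard rate; intertwining; minimax rate; mortality plateau; quantile function; warping

## 1 Introduction

In biodemographic experiments, animals are usually raised in cages, and each cage yields its own distribution of age-at-death. Zhang and Müller (2011) treated these distributions as random time warps of a common one and estimated the latter by averaging quantile functions. Their *quantile-synchronized* distribution is now known as the Wasserstein barycenter on the line.

Its estimation from $n$ units with $m$ observations each has been studied by Panaretos and Zemel (2016), Bigot et al. (2018) and Peng et al. (2026). Bourarach, Heck and Patilea (2026) obtained the minimax rates in $n$ and $m$. In these works the observations within a unit are independent given the unit's distribution, and the rates never deteriorate as $m$ grows.

The mexfly experiment of Zhang and Müller gives a reason to go beyond this model. They note that flies sharing a cage interact, but their theory lets dependence enter only through the random warp. They also find a plateau in the synchronized hazard, which they tentatively read as a slowing of aging. Such plateaus (Carey et al., 1992) have a well-known competing explanation: cages empty as cohorts age, so crowding is relieved (Graves and Mueller, 1993). That objection has been addressed by manipulating density experimentally (Khazaeli, Xiu and Curtsinger, 1995). But synchronized time is the fraction of the cohort that has died, so synchronization aligns cages precisely by their degree of crowding. This raises a statistical question. *If all cages start alike, can their records distinguish interaction from time warping, so that crowding can be removed from the synchronized hazard?*

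We answer this question for cages of equal size and linear crowding. If the cage effects have $r\ge2$ uniformly controlled derivatives, the two can be separated, as $m\to\infty$, exactly when $n\gg m^{3/(2r-1)}$. The smoothness assumed by Zhang and Müller corresponds to $r=2$, where this condition is $n/m\to\infty$. Their asymptotic theory assumes $m/n\to\infty$. In that regime we construct aging, crowded cohorts that no test can asymptotically distinguish from independent flies that do not age.

Confounding of interaction with heterogeneity is an old theme, going back to Feller's (1943) true and apparent contagion and to Manski's (1993) reflection problem. Jung and Lee (2026) study identification in Hawkes processes with a common random input. Huynh, Scott and Thomas (2022) use fluctuations to separate density-dependent mechanisms in birth–death processes. To our knowledge, no sharp rate has been available for separating an interaction from a nonparametric random time warp. Our exact identity is an intertwining in the sense of Rogers and Pitman (1981). Its algebra is that of the duality between the Cox–Ingersoll–Ross diffusion and a linear death process (see Papaspiliopoulos and Ruggiero, 2014), which we use here with the reciprocal of the diffusion as a hazard. The denominator $4r+1$ is familiar from the estimation of quadratic functionals (Bickel and Ritov, 1988).

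The model is introduced in Section 2 and the estimators in Section 3. Section 4 contains the main results, Section 5 their implications for the mexfly design, and Section 6 a discussion. Proofs are in the Appendix.

## 2 Quantile synchronization under crowding

Deaths are recorded over a fixed age window, scaled to $[0,1]$. Cage $k=1,\dots,n$ starts with $m$ flies. Let $D_k(x)$ be the number of deaths by age $x$, and let $S_k=1-D_k/m$. The cages are independent, and each has a random *intrinsic hazard* $a_k$ with law $\Pi$. Given $a_k$, every survivor dies at rate

$$a_k(x)\{1+\kappa S_k(x-)\}. \tag{1}$$

Thus $D_k$ has intensity $m\,a_k(x)\Phi_\kappa(S_k(x-))$, where $\Phi_\kappa(s)=s(1+\kappa s)$. The cumulative hazard $A_k(x)=\int_0^xa_k$ acts as the time warp of cage $k$, and $\kappa$ is the *crowding coefficient*. For $\kappa=0$ the flies are conditionally independent, as in Zhang and Müller (2011). We write $\mathbb P_{\kappa,\Pi}$ for the law of $(D_1,\dots,D_n)$.

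Fix an integer $r\ge2$ and constants $\bar\kappa>0$, $L>0$ and $0<a_-<a_+$. The parameter space $\Theta$ consists of all pairs $(\kappa,\Pi)$ with $\kappa\in[0,\bar\kappa]$ and $\Pi$ concentrated on

$$\mathcal A=\{a\in H^r[0,1]:\ a_-\le a\le a_+,\ \|a^{(r)}\|_2\le L\}.$$

Here $H^r$ is the Sobolev space. The set $\mathcal A$ is bounded in $H^r$, and hence in $C^1$.

The cohort distribution function $F_k$ is the large-cage limit of $1-S_k$. It solves $F_k'=a_k\Phi_\kappa(1-F_k)$ with $F_k(0)=0$, so that

$$F_k^{-1}=A_k^{-1}\circ\Psi_\kappa,\qquad \Psi_\kappa(t)=\int_{1-t}^1\frac{ds}{\Phi_\kappa(s)}.$$

Put $R(u)=EA_k^{-1}(u)$ for $0\le u\le a_-$, and $x_0=a_-/a_+\le R(a_-)$. The synchronized quantile function is $F_0^{-1}=EF_k^{-1}=R\circ\Psi_\kappa$. Differentiating $\Psi_\kappa\circ F_0=R^{-1}$ shows that the synchronized hazard $\lambda_\oplus=F_0'/(1-F_0)$ factorizes on $[0,x_0]$:

$$\lambda_\oplus(x)=\{1+\kappa(1-F_0(x))\}\,\lambda^\circ_\oplus(x), \tag{2}$$

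where

$$\lambda^\circ_\oplus(x)=\frac1{R'(R^{-1}(x))},\qquad R'(u)=E\frac1{a_k(A_k^{-1}(u))}. \tag{3}$$

The function $\lambda_\oplus^\circ$ does not depend on $\kappa$. It is the synchronized hazard that the same cages would show without crowding, and we call it the *intrinsic synchronized hazard*. Statements about aging concern $\lambda^\circ_\oplus$, whereas quantile synchronization estimates $\lambda_\oplus$.

## 3 Estimating the components

The factorization (2) cannot be recovered from the limiting curves $F_k$, since a change in $\kappa$ can be absorbed into $a_k$. We use the spacing of individual deaths instead. Each death slightly lowers the risk of the survivors. This puts a corner, with slope of order $\kappa/m$, on the diagonal of the joint intensity of pairs of deaths. A smooth time warp produces no such corner.

For a trial value $\vartheta\in[0,\bar\kappa]$, form the Nelson–Aalen estimator

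$$\hat A_{k,\vartheta}(x)=\int_0^x\frac{dD_k(y)}{m\Phi_\vartheta(S_k(y-))}.$$

Let $\chi$ be a nonzero smooth function with compact support in $(0,1)$. Let $K$ be a bounded kernel supported on $[0,1]$ with

$$\int_0^1 z^jK(z)\,dz=1_{\{j=1\}},\qquad j=0,\dots,2r-1,$$

and put $K_h(z)=h^{-1}K(|z|/h)$. The corner left after correcting with $\vartheta$ is measured by

$$U_k(\vartheta)=\iint_{x<y}K_h(y-x)\chi(x)\chi(y)\,d\hat A_{k,\vartheta}(x)\,d\hat A_{k,\vartheta}(y),\qquad h=(m^2n)^{-1/(4r+1)}.$$

The leading term of its mean has the sign of $\kappa-\vartheta$. We therefore define

$$\hat\kappa=\int_0^{\bar\kappa}1\Big\{\sum_{k=1}^nU_k(\vartheta)>0\Big\}\,d\vartheta. \tag{4}$$

If $n>m^{4r-1}$, we retain only $m^{4r-1}$ cages, here and below.

Next let $\hat F_0^{-1}$ be the average of the empirical quantile functions of the cages, each capped at age 1. Set $\hat R=\hat F_0^{-1}\circ\Psi_{\hat\kappa}^{-1}$ on $[0,a_-]$. The estimate $\hat\lambda^\circ_\oplus$ is obtained from the first formula in (3). We replace $R^{-1}$ by the generalized inverse of $\hat R$, capped at $a_-$, and $R'$ by a one-sided difference quotient of $\hat R$, truncated to $[1/a_+,1/a_-]$. The step size is given in the proof of Theorem 2.

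## 4 Asymptotic results

Define

$$\epsilon=\epsilon_{n,m}=\Big(\frac{m^3}{n^{2r-1}}\Big)^{1/(4r+1)}.$$

The positive constants $c$, $C$ and $m_0$ depend only on $r,\bar\kappa,a_\pm,L,K,\chi$, and on $a_0$ where it appears.

**Theorem 1.** For $m\ge m_0$ and $1\le n\le m^{4r-1}$,

$$c\min(1,\epsilon)\le\inf_{\tilde\kappa}\sup_\Theta E|\tilde\kappa-\kappa|\le\sup_\Theta E|\hat\kappa-\kappa|\le C\min(1,\epsilon),$$

where the infimum is over all estimators.

The rate reflects three quantities. The corner contributes $(\kappa-\vartheta)h/m$ to the average of the $U_k(\vartheta)$. The warps contribute a bias of order $h^{2r}$, and the noise is of order $(nm^2h)^{-1/2}$. As $m$ grows, the influence of one fly on another shrinks while the warps do not. This is why the risk increases with $m$.

**Theorem 2.** Let $m\to\infty$ and let $n=n(m)$ be arbitrary. There is an estimator $\tilde\lambda$ with

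$$\sup_\Theta E\sup_{x\in[0,x_0]}|\tilde\lambda(x)-\lambda_\oplus^\circ(x)|\to0$$

if and only if $n^{2r-1}/m^3\to\infty$. In that case $\hat\lambda^\circ_\oplus$ is such an estimator.

The lower bounds come from the next two results, in which $\Pi$ is not required in advance to be concentrated on $\mathcal A$. The first shows that a rough cage effect can cancel crowding exactly.

**Theorem 3.** Let $m\ge1$, $\kappa>0$, $a_0>0$ and $\beta=m/\kappa$. Let $Z$ solve

$$dZ=a_0(1+\beta^{-1}-Z)\,dx+(2a_0Z/\beta)^{1/2}\,dB, \tag{5}$$

where $B$ is a Brownian motion and $Z(0)$ is an independent gamma variable with shape $\beta+m+1$ and rate $\beta$. If $a=a_0/Z$, then the death process of a cage following (1) has exactly the law of the death process of $m$ independent flies with constant hazard $a_0$.

For large $m$, this random hazard is close to the strictly increasing function

$$a_\kappa(x)=\frac{a_0}{1+\kappa e^{-a_0x}}.$$

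Its paths are not differentiable, but they can be smoothed at a controlled cost. Write $\mathbb P_{0,a_0}$ for the law of the data when $\kappa=0$ and $a_k\equiv a_0$, and TV for total variation distance.

**Theorem 4.** Fix $a_0>0$. Let $m\ge m_0$, $1\le n\le m^{4r-1}$ and $0<\kappa\le\min(\bar\kappa,\epsilon)$. There is a law $\Pi$ of positive, infinitely differentiable hazards such that, almost surely,

$$\|a-a_\kappa\|_{H^r}\le C(\kappa/\epsilon)^{1/2},\qquad \|a-a_\kappa\|_{C^1}\le Cm^{-1/(4r+1)},$$

and

$$\mathrm{TV}(\mathbb P_{\kappa,\Pi},\mathbb P_{0,a_0})\le C\kappa/\epsilon+C\exp(-cm^{2/(4r+1)}).$$

Suppose that $n^{2r-1}/m^3\to0$, and fix any $\kappa\in(0,\bar\kappa]$. Under $\mathbb P_{0,a_0}$ there is no aging, no interaction and no cage effect. Under $\mathbb P_{\kappa,\Pi}$, for large $m$, the intrinsic hazard of every cage is strictly increasing throughout the window, and by (3) so is $\lambda_\oplus^\circ$. Nevertheless, the sum of the two error probabilities of any test between these laws tends to one.

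## 5 Implications for the mexfly design

Condition (H1) of Zhang and Müller (2011) requires twice continuously differentiable quantile densities. In model (1), the quantile density has as many derivatives as $a_k$. With a uniform bound added, this corresponds to $r=2$, where

$$\epsilon=(m/n)^{1/3}.$$

Their condition (B1), $m/n\to\infty$, is then exactly the condition $\epsilon\to\infty$ under which Theorem 4 makes crowding invisible.

Their experiment had 54 cages of more than 1000 flies each. For $m=1000$, the value of $\epsilon$ is about $2.6$, $1.1$ and $0.65$ for $r=2,3,4$. Since our constants are not explicit, these numbers indicate only orders of magnitude. The flies were counted daily, which can only lose information, so the lower bounds also cover such life tables.

For planning an experiment, the results favor many small cages. With $r=2$ and $m\to\infty$, consistency requires the cage size to be of smaller order than the square root of the total number of flies.

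## 6 Discussion and concluding remarks

Quantile synchronization separates crowding from aging algebraically, through (2). Theorems 1 and 2 determine when the separation can also be made statistically. They do not say that any observed plateau is an artifact. In particular, the lower bounds do not apply to experiments that manipulate density, and they help explain why such experiments are needed.

The lower bounds remain valid in any larger model that contains linear crowding. The upper bounds use the linear form, exact death times and knowledge of $r$. We have not treated adaptation to $r$, nonparametric crowding functions, unequal cage sizes, or follow-up over a window that grows with $m$. For $n>m^{4r-1}$ we prove consistency but not an exact rate.

## APPENDIX: PROOFS AND AUXILIARY RESULTS

We use the following standard facts on counting processes (see Brémaud, 1981, and Andersen et al., 1993, for (C2)).

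(C1) Let $\tilde D$ be a compensated counting process with intensity at most $Cm$. If $H$ is predictable and $|H|\le\bar H/m$ for a deterministic function $\bar H$, the Burkholder–Rosenthal inequality gives
$$E\Big(\int H\,d\tilde D\Big)^4\le C(m^{-2}\|\bar H\|_2^4+m^{-3}\|\bar H\|_4^4).$$

(C2) The intensity with respect to the observed history is the conditional expectation of the intensity with respect to a larger history. For two laws with observed intensities $\ell_1,\ell_2$, the Kullback–Leibler divergence is
$$E_1\int\{\ell_1\log(\ell_1/\ell_2)-\ell_1+\ell_2\}\le E_1\int(\ell_1-\ell_2)^2/\ell_2 .$$
The Fisher information of a smooth family of intensities is $E\int\dot\ell^2/\ell$.

For $n\le m^{4r-1}$, the bandwidth satisfies

$$mh\ge1,\qquad \epsilon=mh^{2r-1}=(nh^3)^{-1/2}\ge m^{2-2r}. \tag{6}$$

### Auxiliary results for the upper bound

We first remove the possibility of extinction. Put $s_0=\frac12e^{-(1+\bar\kappa)a_+}$. Let $\tau:\mathbb R\to[s_0/2,2]$ be smooth and nondecreasing, with bounded derivatives and $\tau(s)=s$ on $[s_0,1]$. Replace $\Phi_\kappa$ by $\Phi=\Phi_\kappa\circ\tau$ in the dynamics, and $\Phi_\vartheta$ by $\Phi_\vartheta\circ\tau$ in the statistic. The process $S$ now moves on the grid $\{1-j/m:j\ge0\}$.

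Given $a$, we have $S(x)=S^*_{A(x)}$, where $S^*$ is Markov with semigroup $P_u$ and generator

$$\mathcal Gf=-\Phi\nabla f,\qquad \nabla f(s)=m\{f(s)-f(s-1/m)\}.$$

Comparison with a binomial variable with parameters $m$ and $2s_0$ gives

$$P(S^*_{a_+}<s_0)\le e^{-cm}. \tag{7}$$

Since $A(1)\le a_+$, the modification changes the risk of $\hat\kappa$ by at most $\bar\kappa ne^{-cm}$, which is $O(\epsilon)$ by (6). Lemmas 1–3 concern one cage in the modified model. Write $\mathrm{Lip}(f)=\sup|\nabla f|$, with the supremum taken over the grid.

**Lemma 1.** For bounded $f$ and $u\le a_+$,

$$\mathrm{Lip}(P_uf)\le\mathrm{Lip}(f),\qquad E|f(S_u^*)-Ef(S_u^*)|^4\le C\,\mathrm{Lip}(f)^4m^{-2}.$$

*Proof.* Start two copies at $s$ and $s-1/m$. Since $\Phi$ is nondecreasing, we can let them jump together at the rate of the lower copy, and let the upper copy jump alone at the excess rate, after which they coincide. Their distance never exceeds $1/m$, which proves the first claim. The martingale $t\mapsto P_{u-t}f(S_t^*)$ therefore has jumps of size at most $\mathrm{Lip}(f)/m$, and (C1) gives the second claim. ∎

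Fix $\vartheta\neq\kappa$, put $d=|\kappa-\vartheta|$, and define

$$\theta=\frac{\Phi}{\Phi_\vartheta\circ\tau}=1+(\kappa-\vartheta)\frac{\tau}{1+\vartheta\tau},\qquad g(u)=E\theta(S_u^*).$$

The value $\nabla f(s)$ is an average of $f'$. Hence $\theta'$, the functions $\mathcal G^j\theta$ with $j\ge1$, and their derivatives of any fixed order are $O(d)$, uniformly in $m$. In particular, $g^{(j)}(u)=E\,\mathcal G^j\theta(S^*_u)$ is bounded. Thus $\bar a=\chi a$ and $p=\bar a\,g(A)$, extended by zero, are bounded in $H^r(\mathbb R)$.

The even kernel $K_h$ has vanishing moments of orders $0,\dots,2r-1$, so its Fourier transform is bounded by $C\min(1,|h\omega|^{2r})$. Consequently,

$$|\langle f,K_h*f\rangle|\le Ch^{2r}\|f\|_{H^r}^2,\qquad \|K_h*f\|_2\le Ch^r\|f\|_{H^r}. \tag{8}$$

**Lemma 2.** For $m\ge m_0$, uniformly over $\Theta$ and $\vartheta$,

$$EU(\vartheta)=\frac hm(\kappa-\vartheta)\Lambda+O(h^{2r}),$$

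where $\Lambda=\Lambda(\kappa,\vartheta,\Pi,m,h)\ge c$.

*Proof.* Condition on $a$. For $x<y$ write $u=A(x)$, $v=A(y)$ and $t=v-u$. By the Markov property, the mean measure of $d\hat A_\vartheta(x)\,d\hat A_\vartheta(y)$ has density

$$a(x)a(y)\,E\{\theta(S_u^*)\,P_t\theta(S_u^*-1/m)\}=a(x)a(y)\{g(u)g(v)+m^{-1}\mathcal B_u(P_t\theta)\}, \tag{9}$$

where

$$\mathcal B_u(f)=m\,\mathrm{cov}_u(\theta,f)-E_u(\theta\nabla f).$$

The subscript $u$ on $E$ and cov means that all functions are evaluated at $S_u^*$. Lemma 1 gives $|\mathcal B_u(f)|\le C\,\mathrm{Lip}(f)$. Put $\gamma(u)=\mathcal B_u(\theta)=O(d)$. From

$$P_t\theta=\theta+t\mathcal G\theta+\int_0^t(t-t')P_{t'}\mathcal G^2\theta\,dt'$$

and Lemma 1, we obtain

$$\mathcal B_u(P_t\theta)=\gamma(u)+t\mathcal B_u(\mathcal G\theta)+O(dt^2).$$

The forward equation gives

$$\frac d{du}\,m\,\mathrm{cov}_u(f_1,f_2)=m\,\mathrm{cov}_u(\mathcal Gf_1,f_2)+m\,\mathrm{cov}_u(f_1,\mathcal Gf_2)+E_u(\Phi\nabla f_1\nabla f_2).$$

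Applying this identity once yields

$$\gamma'(u)=2m\,\mathrm{cov}_u(\theta,\mathcal G\theta)+E_u\{\Phi(\nabla\theta)^2-\mathcal G(\theta\nabla\theta)\},$$

and applying it again yields $\gamma''=O(d)$. Therefore

$$\mathcal B_u(P_t\theta)=\tfrac12\{\gamma(u)+\gamma(v)\}+\tfrac12t\,\zeta(u)+O(dt^2), \tag{10}$$

where $\zeta(u)=2\mathcal B_u(\mathcal G\theta)-\gamma'(u)$. The covariance terms in $\zeta$ cancel, leaving

$$\zeta(u)=E_u\{2\theta\nabla(\Phi\nabla\theta)-\Phi(\nabla\theta)^2-\Phi\nabla(\theta\nabla\theta)\}.$$

Replacing $\nabla$ by the derivative costs $O(d/m)$ and turns the integrand into

$$\theta\Phi\theta''+2\theta\Phi'\theta'-2\Phi\theta'^2=\theta^2\Phi''-\theta^3(\Phi/\theta)''.$$

This is $O(d)$ everywhere. On $[s_0,1]$ it equals

$$2\theta^2(\kappa-\vartheta\theta)=\frac{2(\kappa-\vartheta)\theta^2}{1+\vartheta s}.$$

By (7), $\zeta(u)/(\kappa-\vartheta)\ge c$ for $u\le a_+$ and $m\ge m_0$.

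Now integrate (9) against $K_h(y-x)\chi(x)\chi(y)$ over $x<y$, and use (10). The product $g(u)g(v)$ contributes $\frac12\langle p,K_h*p\rangle=O(h^{2r})$, by (8). By symmetry, the first term of (10) contributes

$$\frac1{2m}\langle\bar a\,\gamma(A),K_h*\bar a\rangle=O(dh^2/m).$$

The remainder in (10) also contributes $O(dh^2/m)$. Finally, $a$ is Lipschitz and $\int_0^hzK_h(z)\,dz=h$, so the second term of (10) contributes

$$\frac h{2m}\int\chi^2a^3\zeta(A)\,dx+O(dh^2/m).$$

Since $h$ is small for $m\ge m_0$, the terms $O(dh^2/m)$ can be absorbed into $\Lambda$. Averaging over $a$ completes the proof. ∎

**Lemma 3.** If $n\le m^{4r-1}$ and $\epsilon\le1$, then $EU(\vartheta)^2\le C/(m^2h)$.

*Proof.* Condition on $a$ and write

$$\chi\,d\hat A_\vartheta=(p+q)\,dx+d\mathcal M,\qquad q(x)=\bar a(x)\{\theta(S(x-))-g(A(x))\}.$$

Here $\mathcal M$ is a martingale with jumps at most $C/m$ and $d\langle\mathcal M\rangle\le(C/m)\,dx$. Lemma 1 gives $Eq(x)^4\le Cm^{-2}$. With the predictable process

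$$W(y)=\int_{[0,y)}K_h(y-x)\{q(x)\,dx+d\mathcal M(x)\},$$

we have

$$U(\vartheta)=\tfrac12\langle p,K_h*p\rangle+\int(K_h*p)(q\,dx+d\mathcal M)+\int W(q\,dx+d\mathcal M).$$

By (8), the first two terms have second moments $O(h^{4r})$ and $O(h^{2r}/m)$. By (C1) and $mh\ge1$,

$$EW(y)^4\le C\{m^{-2}+(mh)^{-2}+(mh)^{-3}\}\le C(mh)^{-2}.$$

The Cauchy–Schwarz inequality and the martingale isometry then bound the second moment of the last term by $C/(m^2h)$. This bound dominates the other two, because $h^{2r}=h\epsilon/m\le h/m$. ∎

### The confounding constructions

**Proof of Theorem 3.** Put $\mu_N=N(1+N/\beta)$, so that deaths occur at total rate $a\mu_N$ when $N$ flies are alive. Let $\pi_N$ be the gamma density with shape $\beta+N+1$ and rate $\beta$. Then $\pi_N(z)=c_Nz^N\pi_0(z)$, with $c_N/c_{N-1}=\beta/(\beta+N)$. Hence

$$(a_0/z)\,\mu_N\,\pi_N(z)=a_0N\,\pi_{N-1}(z). \tag{11}$$

The diffusion (5) stays positive and is reversible with respect to $\pi_0$. Its generator $\mathcal L$ satisfies

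$$\mathcal Lz^N=\{(a_0/z)\mu_N-a_0N\}z^N.$$

By Itô's formula, $Z(x)^N\exp(a_0Nx-\mu_N\int_0^xa)$ is a local martingale. It is a martingale on bounded intervals, since $\sup Z$ has all moments there. For bounded measurable $f$, time reversal gives

$$\begin{aligned}\int\pi_N(z)\,E_z\big\{e^{-\mu_N\int_0^xa}f(Z(x))\big\}\,dz&=c_N\int\pi_0(z)f(z)\,E_z\big\{Z(x)^Ne^{-\mu_N\int_0^xa}\big\}\,dz\\&=e^{-a_0Nx}\int\pi_Nf.\end{aligned}\tag{12}$$

Given $Z$, the density of a death record is a product of factors of two kinds. There is a factor $e^{-\mu_N\int a}$ for each interval on which $N$ flies are alive, and a factor $a\mu_N$ for each death. Integrate out $Z$ in order of age, starting from $\pi_m$ and using the Markov property.

By (12), an interval of length $x$ contributes $e^{-a_0Nx}$ and preserves $\pi_N$. By (11), a death contributes $a_0N$ and replaces $\pi_N$ by $\pi_{N-1}$. The resulting product is the density of the record of $m$ independent flies with hazard $a_0$. ∎

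**Proof of Theorem 4.** Put $J=\lfloor1/h\rfloor\le m$, $\sigma^2=a_0\kappa/(2m)$ and $\eta=\sigma J^{r-1/2}$. By (6),

$$\eta^2\le C\kappa/\epsilon\le C,\qquad (n/J^3)^{1/2}\le C/\epsilon. \tag{13}$$

*Step 1: localization.* Let $Z$ be as in Theorem 3. By Itô's formula, $Y=Z^{1/2}$ solves

$$dY=\{b(Y)+\sigma^2/(2Y)\}\,dx+\sigma\,dB,\qquad b(y)=\tfrac12a_0(y^{-1}-y).$$

The function $y_\kappa=(1+\kappa e^{-a_0x})^{1/2}$ solves $y'=b(y)$. Let $\varrho$ be a smooth map with bounded derivatives from $\mathbb R$ into a compact subset of $(0,\infty)$, equal to the identity on $I=[1/2,\,1+(1+\bar\kappa)^{1/2}]$. Put

$$b_\sigma=b\circ\varrho+\sigma^2/(2\varrho),\qquad \varphi=a_0/\varrho^2.$$

For a continuous function $w$, let $Y[w]$ solve $Y(x)=Y_0+\int_0^xb_\sigma(Y)+\sigma w(x)$, where $Y_0=Z(0)^{1/2}$. Gronwall's inequality gives

$$|Y[w](x)-Y[\tilde w](x)|\le\sigma|w(x)-\tilde w(x)|+C\sigma\|w-\tilde w\|_2, \tag{14}$$

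$$\|Y[w]-y_\kappa\|_\infty\le C\{|Y_0-y_\kappa(0)|+\sigma^2+\sigma\|w\|_\infty\}. \tag{15}$$

The Chernoff bound for the gamma law gives

$$P(|Y_0-y_\kappa(0)|>t)\le Ce^{-c\beta t^2},\qquad t>0. \tag{16}$$

By (15), (16) and the tail bound for $\|B\|_\infty$, the path $Y[B]$ stays in $I$, and so equals $Z^{1/2}$, except with probability at most $Ce^{-c\beta}$.

Expand $B$ in the cosine basis $e_0=1$, $e_j=\sqrt2\cos(\pi jx)$, and set

$$B_M(x)=\sum_{j<M}\xi_j\int_0^xe_j,\qquad B_\infty=B,$$

where the $\xi_j$ are independent standard normal variables. Let $a_M=\varphi(Y[B_M])$. Let $\mathbb Q_M$ be the law of one cage with intrinsic hazard $a_M$ and crowding coefficient $\kappa$.

By Theorem 3, $\mathbb Q_\infty$ is within $Ce^{-c\beta}$ in total variation of the law of one cage under $\mathbb P_{0,a_0}$. A coupling of the death processes and (14) also give

$$\mathrm{TV}(\mathbb Q_M,\mathbb Q_\infty)\le Cm\,E\|a_M-a_\infty\|_1\to0\qquad(M\to\infty).$$

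*Step 2: the cost of removing high frequencies.* We claim that, uniformly in finite $M>J$,

$$\mathrm{KL}(\mathbb Q_M\,\|\,\mathbb Q_J)\le C\kappa^2J^{-3}. \tag{17}$$

By joint convexity of the divergence, it suffices to prove this conditionally on $Y_0,\xi_0,\dots,\xi_{J-1}$. We condition on these variables throughout this step. Then $a_J$ is deterministic, and $a_M$ is a smooth function of $\xi=(\xi_J,\dots,\xi_{M-1})$.

Let $T_x$ be the conditional mean of $a_M(x)$ given the deaths before age $x$, in the model with hazard $a_M$. By (C2), the conditional divergence is at most

$$Cm\int_0^1\big[\{Ea_M(x)-a_J(x)\}^2+\mathrm{var}(T_x)\big]\,dx. \tag{18}$$

To bound the first term, put $\Delta=Y[B_M]-Y[B_J]$. The variable $B_M(x)-B_J(x)$ is centered, with variance at most $C/J$. Hence (14) gives $E\Delta(x)^2\le C\sigma^2/J$, and Taylor's formula gives

$$E\Delta(x)=\int_0^xb_\sigma'(Y[B_J])\,E\Delta+O(\sigma^2/J).$$

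By Gronwall's inequality, $|E\Delta(x)|\le C\sigma^2/J$. Expanding $\varphi$ in the same way, we obtain

$$|Ea_M(x)-a_J(x)|\le C\sigma^2/J,\qquad \mathrm{var}\,a_M(x)\le C\sigma^2/J. \tag{19}$$

To bound the second term, let $v$ be a unit vector in the space of $\xi$. The functions $\int_0^xe_j=\sqrt2\sin(\pi jx)/(\pi j)$, $j\ge1$, are orthogonal. Hence (14) yields $\|\partial_va_M\|_2\le C\sigma/J$. By (C2), the Fisher information of the death record for $\xi$ in direction $v$ is at most $Cm\sigma^2/J^2$.

Put $\bar T(\xi)=E(T_x\mid\xi)$. Differentiation under the expectation is justified because there are at most $m$ deaths, $a_M$ is bounded away from zero, and $a_M$ and $\partial_va_M$ are bounded. The Cramér–Rao inequality gives

$$|\mathrm{grad}\,\bar T(\xi)|^2\le Cm\sigma^2J^{-2}\,\mathrm{var}(T_x\mid\xi).$$

The Gaussian Poincaré inequality, $\mathrm{var}\,\bar T\le E|\mathrm{grad}\,\bar T|^2$, then gives

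$$\mathrm{var}\,\bar T\le Cm\sigma^2J^{-2}\,\mathrm{var}(T_x).$$

Since $T_x$ is a conditional mean of $a_M(x)$, it follows from (19) that

$$\mathrm{var}(T_x)=\mathrm{cov}(a_M(x),T_x)=\mathrm{cov}(a_M(x),\bar T)\le\{Cm\sigma^4J^{-3}\,\mathrm{var}(T_x)\}^{1/2}.$$

Thus $\mathrm{var}(T_x)\le Cm\sigma^4J^{-3}$. The expression (18) is therefore at most $C(m\sigma^4J^{-2}+m^2\sigma^4J^{-3})$. Since $J\le m$, this proves (17).

*Step 3: smoothness.* Consider the event

$$\mathcal E=\Big\{|Y_0-y_\kappa(0)|\le\sigma J^{1/2},\ \sum_{j<J}\xi_j^2\le4J\Big\}.$$

By (16) and the chi-square tail bound, $P(\mathcal E^c)\le Ce^{-cJ}$. On $\mathcal E$,

$$\|B_J\|_\infty\le2J^{1/2},\qquad\|B_J'\|_\infty\le CJ,\qquad\|B_J'\|_{H^j}\le CJ^{j+1/2}\quad(j\le r-1).$$

Put $V=Y[B_J]-y_\kappa$. Then $\|V\|_\infty\le C\sigma J^{1/2}$ by (15), and

$$V'=(b\circ\varrho)(y_\kappa+V)-(b\circ\varrho)(y_\kappa)+\frac{\sigma^2}{2\varrho(y_\kappa+V)}+\sigma B_J'.$$

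Since $r\ge2$, this gives $\|V\|_{C^1}\le C\sigma J\le C\eta J^{-1/2}$.

Composition with a smooth function is Lipschitz on bounded subsets of $C^1[0,1]$, and of $H^j[0,1]$ for $j\ge1$. As $\eta\le C$, induction in the equation for $V'$ gives $\|V\|_{H^j}\le C\eta$ for $j=1,\dots,r$. The same bounds hold for $a_J-a_\kappa=\varphi(y_\kappa+V)-\varphi(y_\kappa)$.

Let $\Pi$ be the law of $a_J$ given $\mathcal E$. The two norm bounds of the theorem follow from (13) and $J\ge\frac12m^{2/(4r+1)}$. Apply Pinsker's inequality and (17) to $n$ cages, let $M\to\infty$, and use Step 1. This gives

$$\mathrm{TV}(\mathbb P_{\kappa,\Pi},\mathbb P_{0,a_0})\le C\kappa(n/J^3)^{1/2}+Cn(e^{-c\beta}+e^{-cJ}).$$

The claim follows from (13), since $\beta\ge J/\bar\kappa$ and $n\le(2J)^{4r+1}$. ∎

### The minimax results

**Proof of Theorem 1.** For the upper bound we may assume $\epsilon\le1$ and work in the modified model. Let $\bar U$ be the average of the $U_k$. By Lemmas 2 and 3 and (6),

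$$E\Big\{\frac mh\bar U(\vartheta)-(\kappa-\vartheta)\Lambda\Big\}^2\le C\Big(m^2h^{4r-2}+\frac1{nh^3}\Big)\le C\epsilon^2.$$

So the sign of $\bar U(\vartheta)$ differs from that of $\kappa-\vartheta$ with probability at most $C\epsilon^2/(\kappa-\vartheta)^2$. By (4), $|\hat\kappa-\kappa|$ is at most the measure of the set of $\vartheta$ at which the signs differ. Hence

$$E|\hat\kappa-\kappa|\le\int_0^{\bar\kappa}\min\{1,C\epsilon^2/(\kappa-\vartheta)^2\}\,d\vartheta\le C\epsilon.$$

For the lower bound, apply Theorem 4 with $a_0=(a_-+a_+)/2$ and $\kappa=c_1\min(1,\epsilon)$. Since $\|a_\kappa-a_0\|_{H^r}\le C\kappa$, a sufficiently small constant $c_1$ ensures that $\Pi$ is concentrated on $\mathcal A$. It also ensures that the total variation distance is at most $1/2$ for $m\ge m_0$. By Le Cam's two-point inequality, every estimator has risk at least $\kappa/4$ under one of the two laws. ∎

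**Proof of Theorem 2.** Suppose that $n^{2r-1}/m^3\to\infty$. After any excess cages are discarded, we still have $\delta=\epsilon+m^{-1/2}+n^{-1/2}\to0$.

Doob's and Gronwall's inequalities give $E\|1-S_k-F_k\|_\infty\le Cm^{-1/2}$. On the event $S_k(1)\ge s_0$, the function $\tilde A_k=\Psi_{\hat\kappa}(1-S_k)$ satisfies

$$\|\tilde A_k-A_k\|_\infty\le C(|\hat\kappa-\kappa|+\|1-S_k-F_k\|_\infty).$$

The estimate $\hat R$ is the average of the generalized inverses of the $\tilde A_k$, capped at 1. Since $A_k'\ge a_-$, each of these inverses is within $\|\tilde A_k-A_k\|_\infty/a_-$ of $A_k^{-1}$ on $[0,a_-]$. When $S_k(1)<s_0$, the error is still at most 1, and (7) applies.

The functions $A_k^{-1}$ are independent and bounded in $H^1[0,a_-]$, so their average has expected uniform error $O(n^{-1/2})$. Together with Theorem 1, these bounds give

$$E\|\hat R-R\|_\infty\le C\delta.$$

By (3), $R'$ is Lipschitz, with values in $[1/a_+,1/a_-]$. Take difference quotients with step $\delta^{1/2}$, forward on the first half of $[0,a_-]$ and backward on the second half. Their expected uniform error is $O(\delta^{1/2})$. The capped inverse of $\hat R$ is within $a_+\|\hat R-R\|_\infty$ of $R^{-1}$ on $[0,x_0]$. Hence

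$$\sup_\Theta E\sup_{[0,x_0]}|\hat\lambda_\oplus^\circ-\lambda_\oplus^\circ|\le C\delta^{1/2}\to0.$$

Conversely, suppose that $\epsilon\ge\epsilon_0>0$ along a subsequence. Then $n\le m^{4r-1}$ eventually along it. Apply Theorem 4 with $a_0=(a_-+a_+)/2$ and the fixed value $\kappa=c_1\min(1,\epsilon_0)$. As in the preceding proof, both parameters belong to $\Theta$, and the two laws are within total variation distance $1/2$.

Under $\mathbb P_{0,a_0}$ we have $\lambda_\oplus^\circ\equiv a_0$. Under $\mathbb P_{\kappa,\Pi}$, the $C^1$ bound and (3) show that $\lambda_\oplus^\circ\to a_\kappa$ uniformly on $[0,x_0]$. Since $a_\kappa<a_0$ everywhere, Le Cam's inequality excludes uniform consistency. ∎
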